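# Convexity of linear complementarity problems with a joint Gaussian chance constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear complementarity problems (LCPs) with a known matrix and a nondegenerate Gaussian vector. Henrion and Schmidt proved convexity of a relaxed model with two separate chance constraints and left the model with one joint chance constraint open. For positive definite matrices, we show that the joint model is convex under an explicit condition in which the dimension does not appear. Every such instance satisfies it at sufficiently high probability levels, and its constant is asymptotically optimal. For positive semi-definite matrices and sufficiently high levels, the model is either infeasible or becomes convex after adding a bound on the objective that removes no stationary point. In the convex cases, the solution is unique and is characterized by first-order conditions. Some restriction is necessary: at every level in $(0,1)$, there is a positive definite instance with a non-global local solution.

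*Key words and phrases.* Linear complementarity problems, joint chance constraints, convexity, optimality conditions, trace inequalities.

## 1. Introduction

Linear complementarity problems describe equilibria in games, markets, and mechanical systems (Cottle et al. 2009). Their data are often uncertain. This has been addressed by expected residual minimization (Chen and Fukushima 2005), by robust optimization (Xie and Shanbhag 2016), and by individual chance constraints (Drnach et al. 2022; Shirai et al. 2023).

Henrion and Schmidt (2026) relax the complementarity condition and minimize the relaxation parameter. Their *joint* model prescribes a probability for the whole relaxed LCP, whereas their *separate* model prescribes one for feasibility and another for complementarity. For the separate model with Gaussian data, they prove convexity if the matrix is positive semi-definite and the second level is at least $1/2$ (Theorem 13), and they derive optimality conditions in the positive definite case (Theorem 20). They regard the joint model as the more adequate one, but leave its convexity open at the beginning of their Section 4.

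The obstacle is a product of the decision and the random vector, which rules out a direct use of the log-concavity theorem of Prékopa (1995). Such products are understood for a single one- or two-sided inequality (Kataoka 1963; Lubin et al. 2015) and for independent rows (Henrion and Strugarek 2008). In an LCP, however, the complementarity row is a linear combination of the other rows. General results for high probability levels are due to van Ackooij and Malick (2019) and Laguel et al. (2021). They assume a generalized concavity property of the radial function of the constraint set, and their Gaussian thresholds depend on the dimension.

Our contributions for the joint model, with a known matrix and a nondegenerate Gaussian vector, are the following.

(i) We bound the Hessian of the logarithm of the probability function, for all matrices and with constants independent of the dimension; see Theorem 4.

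(ii) For positive definite matrices, we prove convexity under an explicit condition that holds at all sufficiently high levels; see Theorem 5 and Corollary 6.

(iii) For positive semi-definite matrices and sufficiently high levels, we show that a feasible model becomes convex after adding a redundant bound on the objective. No bound is needed if all correlations are nonnegative; see Theorem 8. The threshold in this result depends on the data and is not explicit.

(iv) We show that the constant in (ii) is asymptotically optimal, that no level guarantees convexity for all data, and that the bound in (iii) cannot be omitted in general; see Section 4.5.

(v) In the situations of (ii) and (iii), we derive necessary and sufficient optimality conditions (Section 5). They apply to the Cournot oligopoly of Henrion and Schmidt at all levels in $[0.4,1)$; see Section 6.

We use the $L^2$ approach to Prékopa's theorem, which goes back to Hörmander and to Brascamp and Lieb and is surveyed by Cordero-Erausquelin and Klartag (2012). As in Cordero-Erausquelin et al. (2004), we keep the Hessian term of Bochner's formula. The additional ingredient is a dimension-free trace inequality for one facet of a convex set, which we prove with the displacement interpolation of McCann (1997). Mass transport was used for Euclidean trace inequalities by Maggi and Villani (2005). Other Gaussian boundary inequalities can be found in Feo and Posteraro (2011) and Kolesnikov and Milman (2016).

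## 2. Problem Statement

The following assumption is in force throughout.

**Assumption 1.** *The matrix $M\in\mathbb R^{n\times n}$ is known, and $q\sim\mathcal N(\mu,\Sigma)$ with $\Sigma=LL^\top$ positive definite.*

The matrix $M$ need not be symmetric, and $M_i$ is its $i$th row. With $w:=q+Mz$, we define
$$\varphi(z,\rho):=\mathbb P(w\ge0,\ z^\top w\le\rho),\quad \varphi_1(z):=\mathbb P(w\ge0),\quad \varphi_2(z,\rho):=\mathbb P(z^\top w\le\rho).$$
For $p\in(0,1)$, the joint model is
$$\min_{z,\rho}\ \rho\quad\text{s.t.}\quad (z,\rho)\in X_p:=\{(z,\rho)\ge0\mid\varphi(z,\rho)\ge p\}.\tag{1}$$
The separate model with both levels equal to $p$ has the feasible set
$$S_p:=\{(z,\rho)\ge0\mid\varphi_1(z)\ge p,\ \varphi_2(z,\rho)\ge p\}.$$
We have $X_p\subseteq S_p$, and $\varphi\ge2p-1$ on $S_p$. By Theorem 13 of Henrion and Schmidt (2026), $S_p$ is convex if $M$ is positive semi-definite and $p\ge1/2$.

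Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density, and let $|\cdot|$ be the Euclidean norm. We write
$$\|z\|:=\sqrt{z^\top\Sigma z},\qquad\sigma_i:=\sqrt{\Sigma_{ii}},\qquad\beta:=\Phi^{-1}(p),\qquad\kappa(p):=\max\{\Phi^{-1}(p),\,p/3\}.$$
Considering one inequality at a time shows that every $(z,\rho)\in S_p$ satisfies
$$\mu+Mz\ge\beta\sigma,\qquad\rho\ge\beta\|z\|+z^\top(\mu+Mz).\tag{2}$$
The first inequality only requires $\varphi_1(z)\ge p$.

We call $M$ an *S-matrix* if $Mz^*>0$ for some $z^*\ge0$. If $M$ is not an S-matrix, then (2) shows that both models are infeasible as soon as $\beta\sigma>\mu$.

## 3. Differentiability and Existence of Solutions

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$ and $\phi_n$ its density. By $\gamma'$ we denote $(n-1)$-dimensional surface measure weighted by $\phi_n$. We set
$$g_0(z,\rho,x):=z^\top(\mu+Mz+Lx)-\rho,\qquad g_i(z,\rho,x):=-(\mu+Mz+Lx)_i\quad(i=1,\dots,n).$$
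Then $\varphi(z,\rho)=\gamma(C)$ for the polyhedron $C:=\{x\mid g_j\le0,\ j=0,\dots,n\}$. We write $F_j:=C\cap\{g_j=0\}$.

The gradient formula below is of a classical type (Uryasev 1995). We include a proof because we also need higher derivatives.

**Lemma 1.** *For $z\in\mathbb R^n$ and $\rho>0$, the function $\varphi$ is positive and infinitely differentiable in $(z,\rho,\mu)$. If $z\ne0$, then*
$$\partial_\rho\varphi=\frac{\gamma'(F_0)}{\|z\|},\qquad\nabla_z\varphi=\sum_{i=1}^n\frac{\gamma'(F_i)}{\sigma_i}M_i^\top-\frac1{\|z\|}\int_{F_0}\nabla_zg_0\,\mathrm d\gamma'.\tag{3}$$

*Proof.* Let $f$ be the density of $\mathcal N(0,\Sigma)$. With $1/0:=\infty$, polar coordinates for $w$ give
$$\varphi(z,\rho)=\int_{\mathbb S^{n-1}\cap\mathbb R^n_{\ge0}}G\Big(\frac{z^\top u}\rho,u,\mu+Mz\Big)\mathrm du,\qquad G(y,u,m):=\int_0^{1/y_+}f(ru-m)r^{n-1}\mathrm dr.$$
For $y>0$, we have $\partial_yG=-y^{-n-1}f(u/y-m)$. This function and all its derivatives tend to zero locally uniformly as $y\downarrow0$. Hence $G$ and $\varphi$ are smooth and positive.

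Differentiation in the first argument of $G$ produces integrals over $\{w\ge0\mid z^\top w=\rho\}$, whose area element is $r^n|z|\rho^{-1}\mathrm du$. By the divergence theorem, differentiation in $m$ produces integrals of the density over the facets. Substituting $w=\mu+Mz+Lx$ yields (3). □

We call $(z,\rho)$ *stationary* if
$$\rho>0,\qquad\varphi(z,\rho)=p,\qquad0\le z\perp-\nabla_z\varphi(z,\rho)\ge0.\tag{4}$$

**Lemma 2.** *Let $\varphi_1(0)<p$. Then $X_p$ is the epigraph of a smooth positive function $r_p$ on the convex set $D_p:=\{z\ge0\mid\varphi_1(z)>p\}$. Moreover, $\partial_\rho\varphi>0$ on $X_p$, and every local solution of (1) is stationary. A solution exists if $M$ is positive definite, or if $M$ is an S-matrix and $p>1/2$.*

*Proof.* The set $D_p$ is relatively open in $\mathbb R^n_{\ge0}$. It is convex because marginals of log-concave functions are log-concave (Prékopa 1995). By assumption, $z=0$ is infeasible. For any other $z\ge0$, we have $\gamma'(F_0)>0$ for all $\rho>0$, so $\varphi(z,\cdot)$ increases strictly from $0$ to the unattained limit $\varphi_1(z)$. The implicit function theorem provides $r_p$ with $\varphi(z,r_p(z))=p$ and $\nabla r_p=-\nabla_z\varphi/\partial_\rho\varphi$. Thus, (4) is the first-order condition for minimizing $r_p$.

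Henrion and Schmidt (2026, Corollary 8 and Theorem 10) show that $X_p$ is closed and that a solution exists for positive definite $M$. In the other case, $\varphi_1(kz^*)\to1$ as $k\to\infty$, so $X_p\ne\emptyset$. By (2), we have $\rho\ge\beta\|z\|$ on $X_p$, so the lower level sets of (1) are compact. □

## 4. Convexity

### 4.1. A Trace Inequality

**Proposition 3.** *Let $K\subseteq\mathbb R^n$ be closed and convex with $\gamma(K)\ge p\in(0,1)$, and let $K$ lie on one side of a hyperplane $H$. Then every $u\in C^1(\mathbb R^n)$ satisfies*
$$\kappa(p)\int_{K\cap H}u^2\,\mathrm d\gamma'\le\int_K(u^2+|\nabla u|^2)\,\mathrm d\gamma.\tag{5}$$

*Proof.* After a rotation, $H=\{x_1=t\}$ and $K\subseteq\{x_1\le t\}$. Let $m(s)\le1$ be the standard Gaussian measure of the section $K_s:=\{y\in\mathbb R^{n-1}\mid(s,y)\in K\}$. Both $m$ and $f:=\phi\,m$ are log-concave, and $\int_{-\infty}^tf\ge p$. We may assume $f(t)>0$.

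We first claim that (5) holds with the constant $\vartheta\ell/2$ whenever
$$f(t-\ell)\ge\vartheta f(t),\qquad\ell>0,\quad\vartheta\in(0,1].\tag{6}$$
We use the following facts from McCann (1997). Any probability density $f_0$ is transported to any other one $f_1$ by the gradient $Y$ of a convex function. Its almost everywhere derivative $\nabla Y$ is symmetric and positive semi-definite. For $\tau\in[0,1]$, the image of $f_0$ under $Y_\tau:=(1-\tau)\mathrm{id}+\tau Y$ has a density $f_\tau$, and $f_0=f_\tau(Y_\tau)\det\nabla Y_\tau$ holds $f_0$-almost everywhere.

We apply this to the normalized Gaussian densities on $K_t$ and $K_{t-\ell}$. (For $n=1$, the sections are points and all determinants equal one.) For $y\in K_t$, put
$$x_\tau:=(t-\tau\ell,Y_\tau(y))\in K,\qquad D:=|x_1-x_0|\ge\ell,\qquad\omega(\tau):=e^{\tau(1-\tau)D^2/2}.$$
The Jacobian equation at $\tau=1$ reads $\phi_n(x_1)\det\nabla Y=\phi_n(x_0)f(t-\ell)/f(t)$. Moreover, $\phi_n(x_\tau)=\phi_n(x_0)^{1-\tau}\phi_n(x_1)^\tau\omega(\tau)$, and the arithmetic-geometric mean inequality gives $\det\nabla Y_\tau\ge(\det\nabla Y)^\tau$. Therefore,
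$$\phi_n(x_\tau)\det\nabla Y_\tau\ge\vartheta\,\phi_n(x_0)\,\omega(\tau).$$
Let $h(\tau):=u(x_\tau)$. We integrate over each section $K_{t-\tau\ell}$, discard the part on which $f_\tau$ vanishes, and change variables. This gives
$$\int_K(u^2+|\nabla u|^2)\,\mathrm d\gamma\ge\vartheta\ell\int_{K_t}\phi_n(t,y)\int_0^1\Big(h^2+\frac{h'^2}{D^2}\Big)\omega\,\mathrm d\tau\,\mathrm dy.$$
The inner integral is at least $h(0)^2/2$ because
$$\big((\tau-\tfrac12)h^2\omega\big)'=\big(h^2+2(\tau-\tfrac12)hh'-(\tau-\tfrac12)^2D^2h^2\big)\omega\le\Big(h^2+\frac{h'^2}{D^2}\Big)\omega.$$
This proves the claim.

Next, let $p>1/2$. We show (6) for $\ell=2\beta$ and $\vartheta=1$. Since $\Phi(t)\ge p$, we have $\delta:=t-\beta\ge0$. Put $s:=t-2\beta=\delta-\beta$ and suppose that $f(s)<f(t)$, which means $m(s)<e^{-\delta(t-s)}m(t)$. Log-concavity then implies $m(r)<e^{-\delta(t-r)}$ for all $r\le s$. Consequently,
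$$\begin{aligned}\gamma(K)&<\Phi(t)-\Phi(s)+\int_{-\infty}^se^{-\delta(t-r)}\phi(r)\,\mathrm dr\\&=\Phi(\delta+\beta)-\Phi(\delta-\beta)+e^{-\beta\delta-\delta^2/2}\Phi(-\beta)\le\Phi(\beta)=p,\end{aligned}$$
where we used that the centered interval has the largest measure among intervals of a given length. This contradiction yields the constant $\beta$.

Finally, for arbitrary $p$, take $\vartheta=1/e$ and $\ell=\sqrt{2\pi}\,p/(1+1/e)$. If (6) failed, then $f(r)<e^{-(t-r)/\ell}f(t)$ for $r\le t-\ell$. Since $f\le1/\sqrt{2\pi}$, we would get $\gamma(K)<\ell(1+1/e)/\sqrt{2\pi}=p$. This yields the constant $\sqrt{2\pi}\,p/(2e+2)>p/3$. □

### 4.2. Second Derivatives of the Probability Function

For $z\ne0$ and $\rho>0$, we define
$$t:=\frac{\rho-z^\top(\mu+Mz)}{\|z\|},\qquad\theta:=\frac{\gamma'(F_0)}{\phi(t)}=\mathbb P(w\ge0\mid z^\top w=\rho).$$
With $\kappa:=\kappa(\varphi(z,\rho))$, we consider the quadratic form
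$$W_{z,\rho}(d):=2d^\top Md-\frac{\|d\|^2}{\kappa\|z\|}+\frac{\kappa\theta^2}{2\|z\|}\left(\|d\|^2-\frac{(z^\top\Sigma d)^2}{\|z\|^2}\right).$$
Its last term is nonnegative.

**Theorem 4.** *Let $M$ be arbitrary, $z\ne0$, and $\rho>0$. Then, for all $(d,d_0)\in\mathbb R^n\times\mathbb R$,*
$$\frac{\mathrm d^2}{\mathrm ds^2}\Big|_{s=0}\log\varphi(z+sd,\rho+sd_0)\le-\frac{\partial_\rho\varphi(z,\rho)}{\varphi(z,\rho)}\,W_{z,\rho}(d).\tag{7}$$

*Proof.* We restrict $s$ to a small compact interval around zero and regard the $g_j$ as functions of $(s,x)$. From now on, $z$, $\rho$, and $\kappa$ refer to the point with parameter $s$. Put $a:=L^\top z$ and $b:=L^\top d$, so that $|a|=\|z\|$ and $|b|=\|d\|$.

*Step 1: Smoothing.* The function $\psi(y):=\int_0^{y_+}e^{r-1/r}\mathrm dr$ is smooth, vanishes for $y\le0$, and satisfies $\psi''\ge\psi'\ge0$. For $N\in\mathbb N$, let
$$U(s,x):=-\log\phi_n(x)+\sum_{j=0}^n\psi(Ng_j(s,x)),\qquad Z_N(s):=\int e^{-U}\mathrm dx,\qquad\mathrm d\nu:=\frac{e^{-U}}{Z_N}\mathrm dx.$$
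Let $\zeta_0,\dots,\zeta_n\ge0$ be independent with $\mathbb P(\zeta_j\ge y)=e^{-\psi(Ny)}$. Put $C^\zeta:=\{x\mid g_j\le\zeta_j\ \forall j\}$ and $F^\zeta:=C^\zeta\cap\{g_0=\zeta_0\}$. Since $\zeta_0$ has the density $N\psi'(Ny)e^{-\psi(Ny)}$, Fubini's theorem gives
$$\int he^{-U}\mathrm dx=\mathbb E\int_{C^\zeta}h\,\mathrm d\gamma,\qquad\int hN\psi'(Ng_0)e^{-U}\mathrm dx=\frac1{|a|}\mathbb E\int_{F^\zeta}h\,\mathrm d\gamma'\tag{8}$$
for all continuous $h$ of polynomial growth.

*Step 2: Bochner's formula.* The functions $\psi'^2e^{-\psi}$ and $\psi''e^{-\psi}$ are bounded. We may thus differentiate under the integral and obtain
$$-(\log Z_N)''=\int\partial_s^2U\,\mathrm d\nu-\operatorname{Var}_\nu(\partial_sU).$$
Let $\mathcal Lh:=\Delta h-\nabla_xU^\top\nabla h$. The functions $\mathcal Lh$ with $h\in C_c^2(\mathbb R^n)$ are dense among the functions of mean zero in $L^2(\nu)$. Moreover, with $V=\nabla h$ and the Frobenius norm,
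$$\int(\mathcal Lh)^2\mathrm d\nu=\int\big(V^\top\nabla_x^2U\,V+|\nabla V|^2\big)\mathrm d\nu.$$
For both facts, see Cordero-Erausquelin and Klartag (2012, Section 3). The variance is therefore the supremum of $\int(2\,\partial_sU\,\mathcal Lh-(\mathcal Lh)^2)\,\mathrm d\nu$ over $h$. Integration by parts gives
$$-(\log Z_N)''=\inf_{V=\nabla h}\int\big(\partial_s^2U+2V^\top\nabla_x\partial_sU+V^\top\nabla_x^2U\,V+|\nabla V|^2\big)\mathrm d\nu.\tag{9}$$
The first three terms form the second derivative of $U$ in the direction $(1,V(x))$. Since $g_1,\dots,g_n$ are affine in $(s,x)$ and $\psi''\ge\psi'\ge0$, their sum is at least
$$|V|^2+N\psi'(Ng_0)\big(N(\partial_sg_0+a^\top V)^2+2d^\top Md+2b^\top V\big).$$

*Step 3: Reduction to the facet.* We insert this bound into (9) and use (8). Because $\gamma(C^\zeta)\ge\varphi(z,\rho)$, Proposition 3 applies with the constant $\kappa$ to each component of $V$. Hence,
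$$-Z_N(\log Z_N)''\ge\inf_V\frac1{|a|}\mathbb E\int_{F^\zeta}\Big(2d^\top Md+\kappa|a||V|^2+2b^\top V+N(\partial_sg_0+a^\top V)^2\Big)\mathrm d\gamma'.$$
Put $\tilde V:=V+b/(\kappa|a|)$. Then $\partial_sg_0+a^\top V=a^\top\tilde V+b^\top x-c$, where $c$ depends neither on $x$ nor on $V$. The sum of the last three terms of the integrand is at least
$$-\frac{|b|^2}{\kappa|a|}+\frac\kappa{|a|}(a^\top\tilde V)^2+N(a^\top\tilde V+b^\top x-c)^2\ \ge\ -\frac{|b|^2}{\kappa|a|}+\frac{\kappa N}{\kappa+N|a|}(b^\top x-c)^2.$$

Let $b_\perp$ be the component of $b$ orthogonal to $a$, and let $\theta_\zeta$ be the conditional Gaussian measure of $F^\zeta$ within its hyperplane. If both are nonzero, then $b^\top x$ has a density bounded by $B:=(\sqrt{2\pi}\,\theta_\zeta|b_\perp|)^{-1}$ under the normalized measure $\gamma'$ on $F^\zeta$. Comparison with a uniform distribution shows that its second moment about any point is at least $1/(12B^2)\ge\theta_\zeta^2|b_\perp|^2/2$. The latter bound is trivial in the remaining cases. We arrive at
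$$-(\log Z_N)''\ge\mathbb E\left[\frac{\gamma'(F^\zeta)}{|a|Z_N}\left(2d^\top Md-\frac{|b|^2}{\kappa|a|}+\frac{\kappa N\theta_\zeta^2|b_\perp|^2}{2(\kappa+N|a|)}\right)\right].\tag{10}$$

*Step 4: Passage to the limit.* The law of $N\zeta$ does not depend on $N$. The polyhedron $C^\zeta$ arises from $C$ by replacing $\mu_i$ with $\mu_i+\zeta_i$ and $\rho$ with $\rho+\zeta_0+\sum_iz_i\zeta_i$. By Lemma 1, $\log Z_N\to\log\varphi$, and the right-hand side of (10) converges to $(\partial_\rho\varphi/\varphi)W_{z,\rho}(d)$. Both convergences are pointwise in $s$ and uniformly bounded. The asserted inequality therefore holds in the sense of distributions in $s$. Both of its sides are continuous, so it holds at $s=0$. □

In the situation of Lemma 2, we differentiate $\log\varphi(z,r_p(z))=\log p$ twice and apply (7) with $d_0=\nabla r_p(z)^\top d$. This gives
$$d^\top\nabla^2r_p(z)\,d\ge W_{z,r_p(z)}(d)\qquad(z\in D_p).\tag{11}$$

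### 4.3. Positive Definite Matrices

Let $R_p:=\min\{\|z\|\mid z\ge0,\ \varphi_1(z)\ge p\}$. This is the value of a convex problem.

**Theorem 5.** *Let $M$ be positive definite, let $p\in(0,1)$, and suppose that*
$$\kappa(p)\,R_p\,(M+M^\top)\succeq\Sigma.\tag{12}$$
*Then $X_p$ is convex, $\log\varphi$ is concave on $X_p$, and Problem (1) has exactly one solution.*

*Proof.* By (12), we have $R_p>0$, so $\varphi_1(0)<p$ and Lemma 2 applies. Let $(z,\rho)\in X_p$. Since $D_p$ is relatively open, a slightly smaller multiple of $z$ lies in $D_p$, and thus $\|z\|>R_p$. Together with $\kappa(\varphi(z,\rho))\ge\kappa(p)$ and (12), this shows that $W_{z,\rho}$ is positive definite. By (11), $r_p$ is strictly convex on $D_p$. Its epigraph $X_p$ is therefore convex and its minimizer is unique. Concavity of $\log\varphi$ follows from (7). □

**Corollary 6.** *Let $M+M^\top\succeq\lambda\Sigma$ with $\lambda>0$. The conclusions of Theorem 5 hold if, for some index $i$,*
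$$\lambda\,\kappa(p)\,\big(\Phi^{-1}(p)\sigma_i-\mu_i\big)\ge\big(M_i\Sigma^{-1}M_i^\top\big)^{1/2}.\tag{13}$$
*In particular, they hold for all $p$ sufficiently close to one. If $\mu\not\ge0$, they also hold for any fixed $p\in(0,1)$ once $\Sigma$ is replaced by $\varepsilon^2\Sigma$ with sufficiently small $\varepsilon>0$.*

*Proof.* If $\varphi_1(z)\ge p$, then (2) gives $\beta\sigma_i-\mu_i\le M_iz\le(M_i\Sigma^{-1}M_i^\top)^{1/2}\|z\|$. Thus, (13) implies (12). The left-hand side of (13) tends to infinity as $p\to1$. For the last claim, choose $i$ with $\mu_i<0$ and replace $\lambda$ by $\lambda/\varepsilon^2$. The two sides of (13) are then of order $\varepsilon^{-2}$ and $\varepsilon^{-1}$, respectively. □

### 4.4. Positive Semi-Definite Matrices

Let $M$ be a positive semi-definite S-matrix, and define
$$v:=\min\{\|y\|+y^\top My\mid y\ge0,\ My\ge\sigma\}>0.$$
The constants $c_0,c_1,\dots$ below are positive and independent of $p$, $z$, and $\rho$. We take $p>1/2$ so large that $\delta:=\max_i|\mu_i|/(\beta\sigma_i)\le1/3$. In particular, $\varphi_1(0)<p$.

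On $S_p$, (2) yields $Mz\ge(1-\delta)\beta\sigma$ and hence $\mu+Mz\ge\frac{1-2\delta}{1-\delta}Mz$. Since $z/((1-\delta)\beta)$ is feasible in the definition of $v$, we obtain
$$\|z\|\ge c_0\beta,\qquad\beta\|z\|+z^\top(\mu+Mz)\ge(1-3\delta)v\beta^2\qquad\text{on }S_p.\tag{14}$$

**Lemma 7.** *Let $M$ be a positive semi-definite S-matrix and let $\eta>0$. If $p$ is sufficiently close to one, then every stationary point satisfies $\rho<(v+\eta)\beta^2$.*

*Proof.* Let $y^*$ attain $v$, and choose $\varepsilon>0$ with $(1+4\varepsilon)^2v<v+\eta/2$. Put $\hat z:=(1+4\varepsilon)\beta y^*$ and $\hat\beta:=(1+3\varepsilon)\beta$. For large $\beta$,
$$\mu+M\hat z\ge\hat\beta\sigma,\qquad\hat\beta\|\hat z\|+\hat z^\top(\mu+M\hat z)\le(v+\eta/2)\beta^2.$$
Suppose that $(z,\rho)$ is stationary with $\rho\ge(v+\eta)\beta^2$. Each $g_j$ is convex in $z$ and vanishes on $F_j$. Hence, (3) implies
$$\nabla_z\varphi(z,\rho)^\top(\hat z-z)\ge\sum_{j=0}^n\int_{F_j}h_j\,\mathrm d\gamma',$$
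where $h_i:=-g_i(\hat z,\rho,\cdot)/\sigma_i$ for $i\ge1$ and $h_0:=-g_0(\hat z,\rho,\cdot)/\|z\|$. These functions satisfy
$$h_i(x)\ge\hat\beta-|x|,\qquad h_0(x)\ge\frac\eta{2(v+\eta)}\frac\rho{\|z\|}+\frac{\|\hat z\|}{\|z\|}(\hat\beta-|x|).$$
By (2), we have $\rho/\|z\|\ge\beta$, and $\|\hat z\|/\|z\|$ is bounded by (14). Therefore,
$$h_j(x)\ge c_1\beta-c_2|x|\,\mathbf 1_{\{|x|>(1+2\varepsilon)\beta\}}\qquad(j=0,\dots,n).$$

The Gaussian isoperimetric inequality (Borell 1975) states that $\gamma(C)=\Phi(\beta)$ implies $\gamma'(\partial C)\ge\phi(\beta)$. Moreover, for $|x|>(1+2\varepsilon)\beta$, we have
$$\frac{|x|^2}2\ge\frac{(1+2\varepsilon)\beta^2}2+\frac{\varepsilon|x|^2}{1+2\varepsilon},$$
and the integrals of $|x|e^{-\varepsilon|x|^2/(1+2\varepsilon)}$ over hyperplanes are uniformly bounded. It follows that
$$\nabla_z\varphi(z,\rho)^\top(\hat z-z)\ge c_1\beta\phi(\beta)-c_3e^{-(1+2\varepsilon)\beta^2/2}>0$$
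for large $\beta$. This contradicts (4) because $\hat z\ge0$. □

**Theorem 8.** *Let $M$ be a positive semi-definite S-matrix. Then there are $\eta>0$ and $p^*<1$, depending on $(M,\mu,\Sigma)$, such that the following holds for all $p\in[p^*,1)$. The set*
$$\tilde X_p:=\{(z,\rho)\in X_p\mid\rho\le(v+\eta)\,\Phi^{-1}(p)^2\}$$
*is convex and contains all stationary points, $\log\varphi$ is concave on it, and Problem (1) has exactly one solution. If $\Sigma$ has no negative entries, the same is true with $X_p$ in place of $\tilde X_p$.*

*Proof.* Consider the compact set $E:=\{u\ge0\mid Mu\ge0,\ \|u\|=1\}$. If $u\in E$ satisfied $u^\top Mu=0$, then $M^\top u=-Mu$, which would give $0<u^\top Mz^*=-(Mu)^\top z^*\le0$. Hence $u^\top Mu>0$ on $E$. Since $\|d\|^2-(u^\top\Sigma d)^2$ vanishes only for multiples $d$ of $u$, compactness gives
$$2d^\top Md+\|d\|^2-(u^\top\Sigma d)^2\ge c_4\|d\|^2\qquad(u\in E,\ d\in\mathbb R^n).\tag{15}$$

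Next, we bound $\theta$ from below. Let $\omega$ be the maximum of $0$ and of all numbers $-(\Sigma u)_i/\sigma_i$ with $u\in E$. By the Cauchy–Schwarz inequality, $\omega\le1$. Equality would force $u$ to be a negative multiple of a coordinate vector, so $\omega<1$. We choose $\eta>0$ with $\omega(1+2\eta/c_0)<1$ and put
$$\tilde S_p:=S_p\cap\{\rho\le(v+\eta)\beta^2\}.$$
For large $p$, (2) and (14) show that $\beta\le t\le(1+2\eta/c_0)\beta$ on $\tilde S_p$. Conditionally on $z^\top w=\rho$, the variable $w_i$ is Gaussian with variance at most $\sigma_i^2$ and mean
$$(\mu+Mz)_i+t\,\frac{(\Sigma z)_i}{\|z\|}\ge\sigma_i(\beta-\omega t)\ge c_5\beta\sigma_i,$$
where we used $z/\|z\|\in E$. Thus, $\theta\ge1-n\Phi(-c_5\beta)\ge1/2$ for large $p$.

Combining this with (14) and (15), we obtain
$$\|z\|\,W_{z,\rho}(d)\ge\Big(c_4\min\{c_0\beta,\kappa/8\}-\frac1\kappa\Big)\|d\|^2\qquad\text{on }\tilde S_p.$$
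Here, $\kappa\ge\kappa(2p-1)\to\infty$ as $p\to1$. For large $p$, the form $W_{z,\rho}$ is therefore positive definite on the whole convex set $\tilde S_p$. By Theorem 4, $\log\varphi$ is concave there, so its upper level set $\tilde X_p$ is convex.

By Lemmas 2 and 7, solutions exist, and all stationary points, including all solutions, lie in $\tilde X_p$. Two different solutions would make $r_p$ constant on a segment, contradicting (11).

If $\Sigma$ has no negative entries, then $\omega=0$. No upper bound on $t$ is needed, and the argument applies to all of $S_p$. □

### 4.5. Limits of Convexity

For $b>\beta$, let $T(b):=\Phi^{-1}(p+\Phi(-b))$. This function decreases from $+\infty$ to $\beta$. For $\xi\sim\mathcal N(0,1)$, we have
$$\mathbb P(0\le b+\xi\le y)\ge p\iff b>\beta\ \text{ and }\ y\ge b+T(b).\tag{16}$$
The first example shows that the constant $\kappa(p)$ in (12) is optimal up to an additive term that tends to zero as $p\to1$.

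**Example 9.** Fix $\delta>0$. With $k:=\phi(b)/\phi(T)$, differentiation gives $T'=-k$ and $T''=k^2Q$, where $Q:=T+b/k$. Let $p>1/2$ and choose $b^*$ with $T(b^*)=\beta+\delta$. From $b\,\Phi(-b)\le\phi(b)$, we get
$$\frac{b^*}{k(b^*)}\le\frac{\phi(\beta+\delta)}{\Phi(\beta+\delta)-\Phi(\beta)}\le\frac\beta{e^{\beta\delta}-1}.$$
Let $p$ be so close to one that $\kappa(p)=\beta$ and $Q(b^*)<\beta+2\delta=:1/\lambda$. We consider
$$M=\begin{bmatrix}\lambda/2&-1\\1&\lambda\varepsilon^2/2\end{bmatrix},\qquad\mu=(b^*,-1)^\top,\qquad\Sigma=\operatorname{diag}(1,\varepsilon^2).$$
Then $M+M^\top=\lambda\Sigma$. The second component of $\mu+Mz\ge0$ gives $R_p\ge(1+\lambda^2\varepsilon^2/4)^{-1/2}$. For small $\varepsilon$, Condition (12) therefore holds with $\kappa(p)+3\delta$ in place of $\kappa(p)$.

Put $b:=b^*+\lambda z_1/2-z_2$. On the convex set $\{z_1>1,\ z_2>0,\ b>\beta\}$, (16) shows that $r_p$ converges pointwise as $\varepsilon\downarrow0$ to
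$$z_1(b+T(b))+z_2(z_1-1)=z_1T(b)+b^*z_1+\tfrac\lambda2z_1^2-z_2.$$
In the affine coordinates $(z_1,b)$, the Hessian of this limit has the determinant $k^2(\lambda z_1Q-1)$. It is negative for $b=b^*$ and $z_1$ close to $1$. Since pointwise limits of convex functions are convex, $X_p$ is nonconvex for all small $\varepsilon$.

The second example shows that, at every level, Problem (1) can have a local solution that is not global.

**Example 10.** Let $p\in(0,1)$ and $a:=\beta+1+T(\beta+1)>0$. We consider
$$M=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad\mu=(\beta-1,a)^\top,\qquad\Sigma=\operatorname{diag}(1,\varepsilon^2),$$
and denote the feasible set by $X^\varepsilon$, also for $\varepsilon=0$. Put $y:=2z_1+z_2-1$. Then $w_1\sim\mathcal N(\beta+y,1)$, so all feasible points satisfy $y\ge0$.

Choose $\delta\in(0,1)$ such that $b+T(b)\ge3(a+4)$ on $(\beta,\beta+\delta]$, and let $B:=\{z\ge0\mid y\ge0,\ z_1+y\le\delta\}$. For $(z,\rho)\in X^0$ with $z\in B$, (16) yields
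$$\rho\ge3(a+4)z_1+az_2+2z_2^2\ge a+2+(a+4)(z_1+y).$$
The set $B$ is compact, and the graph of $\varepsilon\mapsto X^\varepsilon$ is closed by Fatou's lemma. For small $\varepsilon$, we therefore have
$$\rho\ge a+2+(a+4)(z_1+y)-\delta\qquad\text{on }X^\varepsilon\cap(B\times\mathbb R).\tag{17}$$
On the other hand, $r_p(0,1+y)\to a+2+(a+4)y+2y^2$ as $\varepsilon\downarrow0$ for every fixed $y>0$. For small $y$, this limit is less than $a+2+(a+3)\delta$. By (17), the minimum of $\rho$ over $X^\varepsilon\cap(B\times\mathbb R)$ is thus attained at a point with $z_1+y<\delta$. This point is a local solution of (1) with $\rho>a+1$. For small $\varepsilon$ it is not global, because $r_p(1,0)\to a$.

The last example shows that the bound on $\rho$ in Theorem 8 cannot be omitted for general $\Sigma$.

**Example 11.** Let $p\in[1/2,1)$, let $M$ be the $3\times3$ matrix of ones, and let $q=(\xi_1,\xi_2,\xi_3-2\xi_1-100\xi_2)^\top$ with $\xi\sim\mathcal N(0,I)$. With $s:=z_1+z_2+z_3$, we have $\varphi_1(z)=\Pi(s)$ for a smooth function $\Pi$ with $\Pi'>0$. Moreover, $\Pi(s_0)=p$ for some $s_0>0$.

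Let $z\ge0$ and $z_3>0$, and suppose that $l_1:=2-z_1/z_3$ and $l_2:=100-z_2/z_3$ are positive. For $A>0$, conditioning on $(w_1,w_2)$ shows that $\Pi(s)-\varphi(z,Az_3)$ equals
$$\int_{\mathbb R^2_{\ge0}}\phi(w_1-s)\,\phi(w_2-s)\,\Phi\big(103s-\max\{A+l_1w_1+l_2w_2,\ 2w_1+100w_2\}\big)\,\mathrm dw_1\mathrm dw_2.$$
Put $\varepsilon_A:=\phi(s_0)^2\Phi(103s_0-A)/A^2$. Fix such a $z$ with $s=s_0$, fix $k>0$, and let $z^A:=z+(0,0,k\varepsilon_A/\Pi'(s_0))^\top$. We evaluate the integral at $z^A$ and substitute $w_i=u_i/A$. For $x,h\ge0$, the ratio $\Phi(-x-h)/\Phi(-x)$ is at most $e^{-xh}$, and it tends to $e^{-c}$ if $x\to\infty$ and $xh\to c$. Since $A\varepsilon_A\to0$, dominated convergence gives
$$\varphi(z^A,Az_3^A)=p+\varepsilon_A\Big(k-\frac1{l_1l_2}+o(1)\Big)\qquad(A\to\infty).$$
At $\frac{s_0}6(0,5,1)^\top$, at $\frac{s_0}6(3,0,3)^\top$, and at their midpoint, $1/(l_1l_2)$ equals $1/190$, $1/100$, and $16/1975>0.008$, respectively. We choose $k=0.0055$, $0.0105$, and $0.008$. For large $A$, this gives two feasible points with an infeasible midpoint. Hence, $X_p$ is nonconvex for every $p\in[1/2,1)$.

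## 5. Optimality Conditions

**Theorem 12.** *Suppose that the assumptions of Theorem 5 hold, or that those of Theorem 8 hold and $p\in[p^*,1)$. Then $(\bar z,\bar\rho)\ge0$ solves Problem (1) if and only if $\varphi(\bar z,\bar\rho)=p$ and*
$$0\le\bar z\perp\bar w+M^\top(\bar z-\bar y)\ge0.\tag{18}$$
*Here, with $w=q+M\bar z$ and the sets $F_j$ taken at $(\bar z,\bar\rho)$,*
$$\bar w:=\mathbb E[w\mid w\ge0,\ \bar z^\top w=\bar\rho],\qquad\bar y_i:=\frac{\|\bar z\|\,\gamma'(F_i)}{\sigma_i\,\gamma'(F_0)}\quad(i=1,\dots,n).$$
*Exactly one point satisfies these conditions. In particular, every local solution is global.*

*Proof.* If $\varphi(\bar z,\bar\rho)=p$, then Lemma 2 gives $\bar z\ne0$, $\bar\rho>0$, and $\partial_\rho\varphi>0$. By (3), we have $-\nabla_z\varphi/\partial_\rho\varphi=\bar w+M^\top(\bar z-\bar y)$. The conditions are thus equivalent to stationarity, which is necessary by Lemma 2.

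Conversely, let $(\bar z,\bar\rho)$ be stationary, and let $(z,\rho)\in X_p$ with $\rho\le\bar\rho$. Both points lie in a convex set on which $\log\varphi$ is concave, namely $X_p$ or $\tilde X_p$. With all derivatives taken at $(\bar z,\bar\rho)$, we obtain
$$0\le p\,\big(\log\varphi(z,\rho)-\log p\big)\le\nabla_z\varphi^\top(z-\bar z)+\partial_\rho\varphi\,(\rho-\bar\rho)\le\partial_\rho\varphi\,(\rho-\bar\rho).$$
Hence $\rho=\bar\rho$, and $(\bar z,\bar\rho)$ is a solution. Uniqueness follows from Theorems 5 and 8. □

## 6. Case Study: A Cournot Oligopoly

Henrion and Schmidt (2026, Section 7) consider five energy producers with random marginal costs. With $J$ denoting the matrix of ones, their data are
$$M=I+J,\qquad\mu=(2,-1,-2,0,1)^\top,\qquad\Sigma=M/10.$$
We apply Corollary 6 with $\lambda=20$ and $i=3$. Since $\sigma_3^2=0.2$ and $M_3\Sigma^{-1}M_3^\top=20$, Condition (13) becomes
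$$\kappa(p)\big(2\Phi^{-1}(p)+4\sqrt5\big)\ge1.$$
For $p\ge0.4$, we have $\kappa(p)\ge2/15$ and $\Phi^{-1}(p)\ge-0.26$, so the left-hand side exceeds $1.1$. The joint model of this market is therefore convex for all $p\in[0.4,1)$, and its only stationary point is the global solution. This covers the levels $0.9$ and $0.99$ at which it was solved numerically in that paper.

## 7. Conclusion

The joint Gaussian chance-constrained LCP is not convex in general, whatever level is prescribed. For every fixed positive semi-definite instance, however, it is infeasible or equivalent to a convex problem at all sufficiently high levels. For positive definite matrices, convexity can be certified by one explicit inequality. We have not determined the best constant in (12) at a fixed level, nor an explicit threshold in Theorem 8. Random matrices and non-Gaussian distributions are also not covered here.
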